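# Undoing the Bias of the Counting Estimator of Agents' Behaviors: Two States Versus Three

Claude

*Autonomous unpublished manuscript*

***Abstract*—The counting estimator labels each time instant by a plurality vote of N agents and tabulates their actions against these labels. For finite N it is biased, however long the network is observed. We ask whether the bias can be undone from the tables alone, when the agents are conditionally independent and each favors the true state. With two states and any odd N ≥ 3, we prove that the limiting tables determine the prior and all the agents' profiles. The same holds for even N ≥ 4 if ties are also counted. When the prior probabilities and the agents' margins are at least γ, the inverse map is globally Lipschitz, with a constant polynomial in 1/γ and independent of N. With three or more states, uniqueness fails for every N ≥ 3, even for identical agents, and the margin needed to restore it is of order $\sqrt{(\log N)/N}$.**

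## I. Introduction

A group of $N$ agents responds to a hidden state, which is drawn anew at each of $T$ time instants. An analyzer sees only the actions and wants each agent's profile, that is, its distribution of actions under each state. This is the model of Dawid and Skene [1]. Marano and Willett [2] study its simplest estimator: guess the state by plurality vote, then count each agent's actions under each guess. They compute the biased limit of this estimator as $T\to\infty$, and turn to $N\to\infty$ to remove the bias.

A panel often cannot be enlarged, however, and a sequential implementation keeps only the counts. We therefore read the limit formula of [2] backwards. *Do the biased counts determine the true profiles?* The answer depends on the number of states. With two states they do, globally and stably, for every $N\ge3$, provided that ties are counted when $N$ is even. With three states, two very different networks can have the same limiting counts, however large $N$ is.

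The closest work is that of Sevüktekin and Singer [3]. For two equally likely states and symmetric errors, they show that agreement with the majority of one's peers preserves the *ordering* of the true competences. In the same symmetric model, Bonald and Combes [4] recover the competences by inverting a different statistic, the average pairwise agreement, which is quadratic in the unknowns. Our two-state result recovers exact values from the majority tables, whose degree grows with $N$. It allows an unknown prior, asymmetric errors and any finite action set. For three agents with binary actions, the tables determine the whole joint law and uniqueness is classical [5]; see also [6]. We know of no earlier global inversion result for larger panels.

More broadly, the bias caused by a reference built from imperfect tests is familiar in diagnostic medicine [7]. Identification from the joint law is well understood [8], [9], and there are consistent estimators based on second and third moments [10], [11]. Also, [10] shows that the first two moments of binary reductions do not identify a multiclass model. These identification results concern statistics that the counting estimator does not retain.

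Section II states the model and Sect. III presents the results. Two examples follow in Sect. IV and a summary in Sect. V. Complete proofs are in Appendix A.

## II. Problem Setting

The states $H_1,\dots,H_T$ are independent, with probability mass function (PMF) $\pi$ on $\mathcal H=\{1,\dots,|\mathcal H|\}$. At time $t$, agent $i$ takes an action $X_{i,t}$ in a finite set $\mathcal X$. Different times are independent. Given $H_t=h$, the $N$ actions are independent with PMFs $p_{i,h}$. The unknown is $\theta=(\pi,\{p_{i,h}\})$.

The set $\mathcal X$ is partitioned into known nonempty cells $\mathcal X_h$, $h\in\mathcal H$, and an action in $\mathcal X_h$ is a *vote* for $h$. For $0<\gamma\le1/2$, let $\Theta_\gamma$ be the compact set of parameters with

$$\pi_h\ge\gamma,\qquad p_{i,h}(\mathcal X_h)-p_{i,h}(\mathcal X_k)\ge\gamma\quad\text{for all } i,\ h,\ k\ne h. \tag{1}$$

Put $\Theta=\bigcup_{\gamma>0}\Theta_\gamma$. This is the model of [2], except that we allow the $p_{i,h}$ to have zero entries.

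Let $\hat H_t$ be the state with the most votes at time $t$, with ties broken uniformly at random. The counting estimator keeps one table per agent,

$$\hat\Gamma_i(j,x)=\frac1T\sum_{t=1}^T\mathcal I(\hat H_t=j,\ X_{i,t}=x), \tag{2}$$

where $\mathcal I$ is the indicator function, and it reports the normalized rows. As $T\to\infty$, almost surely,

$$\hat\Gamma_i(j,x)\to\Gamma_i(j,x):=\mathbb P(\hat H_t=j,\ X_{i,t}=x). \tag{3}$$

We write $\hat\Gamma$ and $\Gamma(\theta)$ for the collections of tables.

The distance $\|\theta-\theta'\|$ is the largest $\ell_1$ distance between corresponding PMFs, the prior included. Likewise, $\|\Gamma-\Gamma'\|$ is the largest $\ell_1$ distance between corresponding tables. When we say that *ties are counted*, we append the frequency of ties to $\hat\Gamma$ and their probability to $\Gamma$, as one more table with a single entry.

## III. Inversion of the Counts and its Limits

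**Theorem 1:** Let $|\mathcal H|=2$ and $N\ge3$, with ties counted if $N$ is even. Then $\Gamma$ is one-to-one on $\Theta$. Moreover, there is an absolute constant $C$ such that

$$\|\theta-\theta'\|\le\gamma^{-C}\,\|\Gamma(\theta)-\Gamma(\theta')\|\qquad\text{for all }\theta,\theta'\in\Theta_\gamma. \tag{4}$$

□

**Theorem 2:** Assume the setting of Theorem 1.

(i) Let $\theta\in\Theta_\gamma$, and let $\hat\theta$ minimize $\|\Gamma(\cdot)-\hat\Gamma\|$ over $\Theta_\gamma$. For every $T$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,

$$\|\hat\theta-\theta\|\le2\gamma^{-C}\sqrt{\frac{3|\mathcal X|+2\log((N+1)/\alpha)}{T}}. \tag{5}$$

(ii) Fix an odd $N$ and a $\theta\in\Theta$ with strictly positive PMFs. Almost surely, for all large $T$, the equation $\Gamma(\tilde\theta)=\hat\Gamma$ has exactly one solution $\tilde\theta\in\Theta$. It converges almost surely to $\theta$, and $\sqrt T(\tilde\theta-\theta)$ is asymptotically normal with zero mean. □

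**Theorem 3:** Let $|\mathcal H|\ge3$ and $N\ge3$, and let $\Gamma$ consist of the tables (3).

(i) There are $\theta,\theta'\in\Theta$, each with a uniform prior and identical agents, such that $\Gamma(\theta)=\Gamma(\theta')$ while some conditional vote probability differs by more than $1/5$. The joint laws of any three agents under $\theta$ and $\theta'$ are different. For $|\mathcal H|=3$, all the PMFs can be taken strictly positive.

(ii) There are constants $c_1,c_2>0$, depending only on $|\mathcal H|$, such that $\Gamma$ is not one-to-one on $\Theta_\gamma$ if $\gamma\le c_1\sqrt{(\log N)/N}$, and is one-to-one on $\Theta_\gamma$ if $\gamma\ge c_2\sqrt{(\log N)/N}$. □

### A. Discussion

Theorem 1 does not need a reliable majority. It covers five agents who are barely better than coins, and it compares parameters that may be far apart. For odd $N$ the tables have $2N(|\mathcal X|-1)+1$ free entries, exactly the dimension of $\theta$, so no equation is redundant.

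The proof rests on a hidden potential. Up to linear operations, the counts give each agent's mean vote, the mean of the majority label, and the expected winning margin when any one agent is left out. The last two form the gradient of a single function. Along a suitable curve joining two candidate parameters, this function has a convex direction and a concave direction, which forces its gradients at the endpoints to differ. This last step adapts the monotonicity argument for saddle functions [12].

Theorem 2 corrects the estimator without changing how the data are collected, apart from the tie counter for even $N$. The bound (5) has no bias term. Its dependence on $T$ and $N$ is that of the usual bound for an analyzer who sees the true states.

Theorem 3 shows that with three states the tables lose information that is present in the data. No function of the limiting tables can restore it throughout $\Theta$. Exact inversion can fail even at margins for which the error probability of the plurality vote tends to zero with $N$.

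We do not know whether the tie counter can be dropped for even $N$. We have not optimized $C$. We also claim no polynomial-time algorithm for the minimization in Theorem 2, although its number of variables does not grow with $T$.

## IV. Numerical Examples

Take two states with $\pi_1=0.2$, and five agents with binary actions, each correct with probability $0.7$ under both states. Evaluating (3), the majority selects state 1 with probability $0.298$, and the counting estimator reports accuracies $0.711$ and $0.761$. The agents appear asymmetric although they are not. By Theorem 1, no other network in $\Theta$, with equal or unequal agents, has the same exact tables.

Now take three equally likely states and three identical agents. Under state $h$, each votes $h$, $h+1$, $h+2$ (modulo 3) with probabilities $b_0,b_1,b_2$. The limiting profile $\tilde b$ has the same cyclic form, and enumeration gives

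$$\tilde b_0=3-(1+b_0)(1+b_1)(1+b_2),\qquad \tilde b_1-\tilde b_2=(b_0-b_1)(b_1-b_2)(b_0-b_2).$$

The two profiles

$$b=(0.5736,\ 0.2583,\ 0.1681),\qquad b'=(0.4977,\ 0.3963,\ 0.1060)$$

both give $\tilde b=(0.687,\ 0.162,\ 0.151)$ to three decimals, although both have margins above $0.1$.

## V. Summary

With two states and at least three agents who each favor the true state, the bias of the counting estimator can be removed from its own counts, together with the number of ties when $N$ is even. For fixed $\gamma$, the correction is stable uniformly in $N$. With three or more states the tables are ambiguous for every $N\ge3$, and a margin of order $\sqrt{(\log N)/N}$ is necessary and sufficient to guarantee uniqueness.

## Appendix A: Proofs

We omit the time index. The symbol $e_j$ denotes a coordinate vector and $\mathbf 1$ the all-ones vector.

### Large panels

**Lemma 1:** For any number of states, there is $c_2=c_2(|\mathcal H|)$ such that, if $N\ge3$ and $\gamma\ge c_2\sqrt{(\log N)/N}$, then $\|\theta-\theta'\|\le(4/\gamma)\|\Gamma(\theta)-\Gamma(\theta')\|$ on $\Theta_\gamma$.

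*Proof:* Let $J_i(j,x)=\pi_jp_{i,j}(x)$ be the tables against the true state. Summing and normalizing their rows gives $\|\theta-\theta'\|\le(2/\gamma)\|J-J'\|$.

Put $q=|\mathcal H|e^{-(N-1)\gamma^2/8}$. For $c_2$ large enough, $(N-1)\gamma\ge2$ and $8(N+1)q\le\gamma$. By Hoeffding's inequality [13], among any given $N-1$ agents the true state leads every other state by at least two votes, except with probability at most $q$.

We can write $\Gamma_i-J_i=\sum_h\pi_h\mathbb E[G_{i,h}\mid H=h]$. Here $G_{i,h}$ is a table-valued function of the actions, has $\ell_1$ norm at most 2, and vanishes when $h$ wins outright. Change the prior and then the agents' PMFs, one agent at a time, from $\theta$ to $\theta'$. Each of these $N+1$ steps changes $\Gamma_i-J_i$ by at most $2q\|\theta-\theta'\|$. Hence

$$\|\theta-\theta'\|\le\frac2\gamma\Big(\|\Gamma-\Gamma'\|+2(N+1)q\,\|\theta-\theta'\|\Big),$$

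and the claim follows. □

### The potential

For $m\in[-1,1]^N$, let $\mathbb E_m$ refer to independent signs $Y_i$ with means $m_i$. Such expectations are polynomials in $m$, affine in each coordinate. Write $S=\sum_iY_i$, $S_j=S-Y_j$ and $S_{jk}=S-Y_j-Y_k$. With $\operatorname{sgn}0=0$, put $\Phi_A(m)=\mathbb E_m\operatorname{sgn}\sum_{i\in A}Y_i$, and write $\Phi$ when $A$ contains all the agents.

**Lemma 2:** On $[0,1]^N$, the first partial derivatives of $\Phi_A$ are nonnegative and the second partial derivatives are nonpositive. Consequently, $\Phi_A(m)\ge m\cdot\nabla\Phi_A(m)$ and $\Phi_A(\gamma m)\ge\gamma\Phi_A(m)$ there.

*Proof:* The first claim holds because $\operatorname{sgn}$ is nondecreasing. For distinct $k,l\in A$, we have $\partial_k\partial_l\Phi_A=\mathbb E_mf(Z)$, where $Z$ is the sum of the signs over $A\setminus\{k,l\}$ and

$$f(z)=\tfrac14\big[\operatorname{sgn}(z+2)-2\operatorname{sgn}z+\operatorname{sgn}(z-2)\big].$$

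All other second derivatives vanish. The function $f$ is odd and is nonpositive for $z>0$. So it suffices to show that $\mathbb P(Z=z)\ge\mathbb P(Z=-z)$ for $z>0$.

Generate $Y_i$ by setting it to $+1$ with probability $m_i$ and tossing a fair coin otherwise. Given which signs were set, $Z$ is a symmetric binomial variable shifted to the right, and the inequality follows from unimodality.

Finally, $s\mapsto\Phi_A(sm)$ is concave on $[0,1]$ and vanishes at 0, which gives both consequences. □

Let $w(s)=\operatorname{sgn}(s)\lfloor s^2/2\rfloor$ and $\kappa=\mathbb E_0|S_1|$. Define the odd polynomial

$$W(m)=\mathbb E_m[w(S)-\kappa S].$$

Since $w(s+1)-w(s-1)=2|s|$ for integers $s$, its partial derivatives are

$$W_j=\mathbb E_m|S_j|-\kappa,\qquad W_{jk}=\mathbb E_m\operatorname{sgn}S_{jk}\quad(j\ne k). \tag{6}$$

Derivatives with a repeated index vanish, and $W$, $\nabla W$ and $\nabla^2W$ vanish at 0. By Lemma 2, on $[0,1]^N$ the third derivatives $W_{jkl}$ lie in $[0,1]$ and are nonincreasing in each coordinate. Also, $W_{jk}\ge\gamma$ on $[\gamma,1]^N$ for $j\neq k$.

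For $r\in\mathbb R^N$ define the trimmed sum

$$\operatorname{trim}(r)=\sum_ir_i-\max_ir_i-\min_ir_i.$$

It is continuous, odd and positively homogeneous.

**Lemma 3:** Let $N\ge3$, $m\in[0,1]^N$ and $M=\nabla^2W(m)$.

(a) There are $c_{jk}\ge0$ such that $(Mr)_j=\sum_{k\ne j}c_{jk}\sum_{l\ne j,k}r_l$ for all $r$ and $j$. If $m\in[\gamma,1]^N$, then $c_{jk}\ge\gamma^2/N$.

(b) If $\operatorname{trim}(r)\ge0$ and $r_j=\min r$, then every inner sum in (a) is nonnegative, so $(Mr)_j\ge0$.

(c) If $\operatorname{trim}(r)=0$, then $r^{\mathsf T}Mr\le0$.

*Proof:* (a) Put $c_{jk}=\frac1{N-2}\sum_{l\ne j}W_{jl}-W_{jk}$. Then $\sum_{k\ne j,l}c_{jk}=W_{jl}$, which is the stated identity. By (6), $W_{jl}-W_{jk}=(m_k-m_l)W_{jkl}$ for distinct $j,k,l$. Therefore

$$(N-2)c_{jk}=\big(W_{jk}-m\cdot\nabla W_{jk}\big)+m_k\sum_lW_{jkl}.$$

Both terms are nonnegative by Lemma 2. On $[\gamma,1]^N$ the second is at least $\gamma\,m\cdot\nabla W_{jk}$, so their sum is at least $\gamma W_{jk}\ge\gamma^2$.

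(b) The inner sum equals $\operatorname{trim}(r)+\max r-r_k$.

(c) Suppose not. Among vectors with $\operatorname{trim}(r)=0$ and $r^{\mathsf T}Mr\ge1$, choose one minimizing $\max r-\min r$. A minimizer exists because $\min r\le0\le\max r$ on this closed set. It is not constant, so the sets $A$ and $B$ of its largest and smallest coordinates are disjoint.

Lower the coordinates in $A$ at rate $|B|-1$ and raise those in $B$ at rate $|A|-1$. If both sets are singletons, use rate 1 for each. For a short time, $A$ and $B$ remain the extreme sets and the trimmed sum remains zero. By (b), applied to $r$ and $-r$, the vector $Mr$ is nonnegative on $B$ and nonpositive on $A$. Thus $r^{\mathsf T}Mr$ does not decrease, while $\max r-\min r$ strictly decreases. This is a contradiction. □

For $\rho>0$ and $y\in\mathbb R^N$, let $U(\rho,y)=\rho^2W(y/\rho)$. At $y=\rho m$,

$$\nabla U=\rho\,\big(R(m),\nabla W(m)\big),\qquad R:=2W-m\cdot\nabla W=2\lfloor N/2\rfloor\Phi-\kappa\sum_im_i. \tag{7}$$

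The last equality follows from (6) and the identity $\sum_jY_j|S_j|=(S^2-N)\operatorname{sgn}S$.

Write vectors of $\mathbb R^{1+N}$ as $\zeta=(\zeta_0,\bar\zeta)$, and let $Q_m$ be the Hessian form of $U$ at $(\rho,\rho m)$. With $r=\bar\zeta-\zeta_0m$,

$$Q_m(\zeta,\zeta)=2\zeta_0^2W+2\zeta_0\nabla W\cdot r+\nabla^2W[r,r].$$

For fixed $\zeta$, the derivative of this expression in $m$ along a vector $d$ is $\nabla^3W(m)[d,r,r]$, since all other terms cancel. Also $Q_0=0$. Put $Q_m^+=Q_m$ and $Q_m^-=-Q_{-m}$. Integrating from 0, polarizing, and using that $\nabla^3W$ is even, we obtain

$$Q_m^\pm(\zeta,\eta)=\int_0^1\nabla^3W(\sigma m)\big[m,\ \bar\zeta\mp\sigma\zeta_0m,\ \bar\eta\mp\sigma\eta_0m\big]\,d\sigma. \tag{8}$$

On vectors whose first component is zero, both forms equal $\nabla^2W(m)$.

### Proof of Theorem 1

Any two points of $\Theta$ lie in a common $\Theta_\gamma$, so it suffices to prove (4). By Lemma 1 we may assume $\gamma<c_2\sqrt{(\log N)/N}$, which bounds $N$ by a fixed power of $1/\gamma$. We write $f\lesssim g$ if $f\le\gamma^{-C'}g$ for an absolute constant $C'$. In particular, $N\lesssim1$. Let $\varepsilon=\|\Gamma(\theta)-\Gamma(\theta')\|$. We may assume $\varepsilon\le\gamma^2/2$, since otherwise (4) is immediate.

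Code votes for states 1 and 2 as $Y_i=+1$ and $Y_i=-1$. In this proof $\pi$ stands for $\pi_1$, and

$$u_i=\mathbb E[Y_i\mid H=1],\qquad v_i=-\mathbb E[Y_i\mid H=2].$$

Then $u,v\in[\gamma,1]^N$. Primes refer to $\theta'$. We first show that

$$|\pi-\pi'|+\|u-u'\|_\infty+\|v-v'\|_\infty\lesssim\varepsilon. \tag{9}$$

*Step 1: The counts give a gradient.* Each of $\mathbb EY_i$, $\mathbb E\operatorname{sgn}S$, $\mathbb E[Y_i\operatorname{sgn}S]$ and $\mathbb P(S=0)$ differs by at most $\varepsilon$ between the two models. Moreover,

$$|S_j|=\sum_{i\ne j}Y_i\operatorname{sgn}S+\mathcal I(S=0).$$

This is the only place where the tie counter is used. Put $z_+=\pi(1,u)$ and $z_-=(1-\pi)(1,-v)$. By (6) and (7), the vector

$$\Delta=\nabla U(z_+')+\nabla U(z_-')-\nabla U(z_+)-\nabla U(z_-)$$

satisfies $\|\Delta\|_\infty\lesssim\varepsilon$.

For each $i$, lower either $u_i'$ or $v_i'$ by at most $\varepsilon/\gamma\le\gamma/2$, so that the two models have the same $\mathbb EY_i$. This changes $\Delta$ by $\lesssim\varepsilon$. It suffices to prove (9) after this change, with $\gamma$ halved. Writing $y=\pi u$ and $a=\pi'-\pi$, we now have

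$$\delta:=z_+'-z_+=z_--z_-'=(a,\ y'-y).$$

Exchanging the two models negates both $a$ and $y'-y$. Exchanging the two states and negating the votes negates $a$ but preserves $y'-y$, because $(1-\pi')v'-(1-\pi)v=y'-y$. Neither operation changes $\|\Delta\|_\infty$. We may therefore assume

$$a\ge0,\qquad\operatorname{trim}(y'-y)\ge0. \tag{10}$$

For $0\le s\le1$ let $\rho(s)=\pi+sa$, and write $z_--s\delta=(1-\rho(s))(1,-v(s))$. The vector $v(s)$ lies on the segment from $v$ to $v'$, hence in $[\gamma,1]^N$. For any smooth path $z(s)=\rho(s)(1,u(s))$ from $z_+$ to $z_+'$ and any fixed vector $\eta$,

$$\eta\cdot\Delta=\int_0^1Q^+_{u(s)}(\dot z(s),\eta)\,ds+\int_0^1Q^-_{v(s)}(\delta,\eta)\,ds. \tag{11}$$

*Step 2: It suffices to control the prior.* Let $r=u'-u$ and use the straight path $z(s)=z_++s\delta$. Then $u(s)\in[\gamma,1]^N$ and

$$\delta=a(1,u(s))+(0,\omega(s)r),\qquad\omega(s)=\pi\pi'/\rho(s)\in[\gamma,1].$$

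Taking $\eta=(0,e_j)$ in (11) gives

$$\Delta_j=aP_j+(\bar Mr)_j, \tag{12}$$

where

$$\bar M=\int_0^1\omega(s)\big[\nabla^2W(u(s))+\nabla^2W(v(s))\big]\,ds,$$

$$P_j=\int_0^1\big(Q^+_{u(s)}+Q^-_{v(s)}\big)\big((1,u(s)),(0,e_j)\big)\,ds.$$

By (8), the $Q^+$ term in $P_j$ is nonnegative, and the $Q^-$ term is at least $(\nabla^2W(v(s))u(s))_j\ge\gamma^2$. Formula (8) also gives $P_j\le3N^2$.

The off-diagonal entries of $\bar M$ lie in $[\gamma^2,2]$, and $\bar M$ has the form in Lemma 3(a) with coefficients at least $\gamma^3/N$. Choose $\tilde r=\pm r$ with $\operatorname{trim}(\tilde r)\ge0$, and let $\tilde r_j=\min\tilde r$. Then $\max\tilde r\ge0$, and Lemma 3(b) gives

$$(\bar M\tilde r)_j\ge\frac{\gamma^3}N(N-2)\sum_{l\ne j}\tilde r_l\ge\frac{\gamma^3}N\max\tilde r.$$

If $\min\tilde r<0$, any row $i\ne j$ gives $(\bar M\tilde r)_i\le\gamma^2\min\tilde r+2N\max\tilde r$. Together these bounds imply $\|r\|_\infty\lesssim\|\bar Mr\|_\infty$. By (12),

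$$\|u'-u\|_\infty\lesssim\varepsilon+a. \tag{13}$$

Equality of the means gives the same bound for $v'-v$. Thus (9) follows once we show that $a\lesssim\varepsilon$.

*Step 3: Controlling the prior.* If $\operatorname{trim}(r)\ge0$, take $j$ with $r_j=\min r$. Then (12) and Lemma 3(b) give $\Delta_j\ge\gamma^2a$, so $a\lesssim\varepsilon$.

Suppose instead that $\operatorname{trim}(r)<0$. By (10), the function $\lambda\mapsto\operatorname{trim}(y'-\lambda y)$ is nonnegative at 1. At $\pi'/\pi$ it equals $\pi'\operatorname{trim}(r)<0$. Choose a zero $\lambda\in[1,\pi'/\pi)$ and put

$$n=y'/\lambda-y,\qquad\tau(s)=1+s(\lambda-1),\qquad z(s)=\big(\rho(s),\ \tau(s)(y+sn)\big).$$

Then $\operatorname{trim}(n)=0$, and $z(s)$ is a parabolic path from $z_+$ to $z_+'$. Its vector $u(s)=\tau(s)(y+sn)/\rho(s)$ stays in $[0,1]^N$. Indeed, each coordinate of $y+sn$ lies between 0 and $(1-s)\pi+s\pi'/\lambda$, while

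$$\rho(s)-\tau(s)\big[(1-s)\pi+s\pi'/\lambda\big]=s(1-s)(\lambda-1)(\pi'/\lambda-\pi)\ge0.$$

Let $\xi(s)=\big(a,(\lambda-1)(y+sn)\big)$, so that $\dot z(s)=\xi(s)+\tau(s)(0,n)$. The key fact is that the reflected vector

$$\eta:=\xi(s)-\tau(s)(0,n)=(a,\ \lambda y-y'/\lambda)$$

does not depend on $s$. Also $\delta=\dot z(1/2)$, because $z$ is quadratic in $s$. The forms $Q^\pm$ are symmetric, so

$$Q^+_{u(s)}(\dot z(s),\eta)=Q^+_{u(s)}\big(\xi(s),\xi(s)\big)-\tau(s)^2\,\nabla^2W(u(s))[n,n],$$

$$Q^-_{v(s)}(\delta,\eta)=Q^-_{v(s)}\big(\xi(\tfrac12),\xi(\tfrac12)\big)-\tau(\tfrac12)^2\,\nabla^2W(v(s))[n,n].$$

By Lemma 3(c), both subtracted terms are nonpositive. The vector $\bar\xi(s)$ is a scalar multiple of $u(s)$, so (8) gives $Q^+_{u(s)}(\xi(s),\xi(s))\ge0$.

For the remaining term, note that $\bar\xi(1/2)\ge0$. For $m\in[\gamma,1]^N$, formula (8) and the monotonicity of the third derivatives give

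$$Q^-_m\big(\xi(\tfrac12),\xi(\tfrac12)\big)\ge a^2\int_0^1\sigma^2\,\nabla^3W(\sigma m)[m,m,m]\,d\sigma\ge a^2\gamma^3\,Q_{\mathbf 1}\big((1,0),(1,0)\big).$$

By (7), the last factor equals $R(\mathbf 1)-\mathbf 1\cdot\nabla R(\mathbf 1)=2\lfloor N/2\rfloor$, since $\Phi(\mathbf 1)=1$ and $\nabla\Phi(\mathbf 1)=0$ for $N\ge3$. Hence (11) yields

$$\eta\cdot\Delta\ge\gamma^3a^2.$$

On the other hand, $\lambda-1\le a/\gamma$ and (13) give $\|\eta\|_\infty\lesssim a+\varepsilon$. Therefore $a^2\lesssim\varepsilon(a+\varepsilon)$, which implies $a\lesssim\varepsilon$. This proves (9).

*Step 4: From votes to actions.* Return to the original $\theta,\theta'$. For an action $x$ with vote $\chi\in\{\pm1\}$, let $g_h=\mathbb P(\hat H=1\mid Y_i=\chi,H=h)$, computed by fixing agent $i$'s vote. By Lemma 2,

$$g_1-g_2=\tfrac12\big[\mathbb E_u\operatorname{sgn}(S_i+\chi)+\mathbb E_v\operatorname{sgn}(S_i-\chi)\big]\ge\Phi\big(\gamma(\mathbf 1-e_i)\big)\ge\gamma.$$

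With $J_i(h,x)=\pi_hp_{i,h}(x)$, conditional independence gives

$$\Gamma_i(1,x)=g_1J_i(1,x)+g_2J_i(2,x),$$

$$\Gamma_i(1,x)+\Gamma_i(2,x)=J_i(1,x)+J_i(2,x).$$

This linear system has determinant at least $\gamma$. By (9), its coefficients differ by $\lesssim\varepsilon$ between the two models. Solving it and summing over $x$ gives $\|J-J'\|\lesssim\varepsilon$. Finally, $\|\theta-\theta'\|\le(2/\gamma)\|J-J'\|$, which proves (4). □

### Proof of Theorem 2

(i) Each table is an empirical PMF on $2|\mathcal X|$ points. Hoeffding's inequality, applied to every subset of these points, shows that its $\ell_1$ error exceeds $\varepsilon$ with probability at most $2^{2|\mathcal X|}e^{-T\varepsilon^2/2}$. The same bound covers the tie frequency. By a union bound, $\|\hat\Gamma-\Gamma(\theta)\|$ is at most the square root in (5) with probability at least $1-\alpha$. Minimality gives $\|\Gamma(\hat\theta)-\Gamma(\theta)\|\le2\|\hat\Gamma-\Gamma(\theta)\|$, and (4) applies.

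(ii) Both $\Gamma(\theta)$ and $\hat\Gamma$ lie in the affine space of $N$ tables with common row sums and total mass one. This space has the same dimension as $\Theta$, and $\theta$ is interior to some $\Theta_\gamma$. By (4), the differential of the polynomial map $\Gamma$ at $\theta$ is injective. Thus $\Gamma$ has a smooth inverse on a neighborhood of $\Gamma(\theta)$. The strong law gives eventual existence and convergence of $\tilde\theta$, and Theorem 1 gives uniqueness in all of $\Theta$. Asymptotic normality follows from the central limit theorem and the delta method. □

### Proof of Theorem 3

The positive part of (ii) is Lemma 1. For the counterexamples we take actions uniform within each cell, so only the votes matter. It is enough to treat three states. Further states, under which every agent votes correctly with probability one, can then be appended, with a uniform prior on all the states.

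Label the three states modulo 3 and give them equal probabilities. Let each agent vote $h+k$ under state $h$ with probability $b_k$. By cyclic symmetry, the tables are determined by two numbers:

$$A(b)=\mathbb P(\text{agent 1 votes }\hat H),$$

$$D(b)=\mathbb P(\text{agent 1 votes }\hat H+1)-\mathbb P(\text{agent 1 votes }\hat H-1).$$

Negating all labels exchanges $b_1$ and $b_2$, preserves $A$ and negates $D$. If two entries of $b$ are equal, this exchange produces a cyclic shift of $b$, which gives the same law of the votes. Hence

$$D(b)=0\quad\text{whenever two entries of }b\text{ are equal}. \tag{14}$$

*Level curves of $A$.* We have $A(b)=\mathbb E[\max_jK_j]/N$, where $K$ is multinomial with parameters $(N,b)$. Its derivative along a vector $d$ with zero sum is

$$\sum_jd_jL_j=\frac13\sum_{j<k}(d_j-d_k)(L_j-L_k). \tag{15}$$

Here $L_j$ is the probability that label $j$ has a largest count, ties included, among $N-1$ draws from $b$. Exchanging labels $j$ and $k$ in each outcome shows that $L_j-L_k$ has the sign of $b_j-b_k$.

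For $s,\sigma\in[0,1]$ put

$$b(s,\sigma)=(1-\sigma)\big(\tfrac13,\tfrac13,\tfrac13\big)+\sigma\big(1-\tfrac s2,\tfrac s2,0\big),$$

and write $A(s,\sigma)$ for $A(b(s,\sigma))$. By (15), $\partial_\sigma A>0$ for $0<\sigma<1$, and $A(s,1)\ge A(1,1)$. Also, $A(s,0)$ does not depend on $s$.

Fix a level $\ell$ strictly between $A(1,0)$ and $A(1,1)$. For each $s$ there is a unique $\sigma(s)\in(0,1)$ with $A(s,\sigma(s))=\ell$. By the implicit function theorem, the curve $b(s):=b(s,\sigma(s))$ is analytic on $[0,1]$.

The points of this curve are distinct, strictly positive and sorted in nonincreasing order. For $s<1$ we have $b_0>b_1$, so they define elements of $\Theta$. Writing $D(s)$ for $D(b(s))$, (14) gives $D(0)=D(1)=0$.

*Part (i).* Take $\ell=A(1,0.9)$. Then $b_1-b_2$ equals 0 at $s=0$ and $0.45$ at $s=1$. By analyticity, either $D(s)$ vanishes identically, or $|D(s)|$ takes every sufficiently small positive value near each endpoint. In both cases there are interior points, arbitrarily close to the two endpoints, with equal $|D|$.

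If their signs of $D$ differ, exchange $b_1$ and $b_2$ in one of them. The two models now have the same tables. Their values of $|b_1-b_2|$ differ by more than $0.4$, so some entry differs by more than $1/5$.

The probabilities that two agents agree and that three agents agree are $\sum_kb_k^2$ and $\sum_kb_k^3$. These determine the sorted vector $b$, so the joint laws of three agents differ.

*Part (ii).* Part (i) handles any bounded range of $N$, after decreasing $c_1$. Let $N$ be large. Since $\mathbb E|K_j/N-b_j|\le N^{-1/2}$, we have $A(b)=\max_jb_j+O(N^{-1/2})$ uniformly in $b$. We may therefore take $\ell=2/5$, and then $b_0=2/5+O(N^{-1/2})$ along the curve.

The margin $b_0-b_1$ moves continuously from $1/10+o(1)$ to 0. Let $s_1<s_2$ be the first parameters at which it equals $N^{-1/3}$ and $\frac12\sqrt{(\log N)/N}$, respectively. At both points,

$$b=\big(\tfrac25,\tfrac25,\tfrac15\big)+O(N^{-1/3}).$$

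Let $q_j=\mathbb P(\hat H=j\mid H=0)$. At both points $q_2$ is exponentially small in $N$. Taking $K$ to be the vote counts under $H=0$, we obtain

$$D=\frac1N\mathbb E\big[K_{\hat H+1}-K_{\hat H-1}\big]=\sum_jq_j(b_{j+1}-b_{j-1})+O(N^{-1/2})=\frac{1-2q_1}5+O(N^{-1/3}).$$

At $s_1$, Hoeffding's inequality gives $q_1\le\exp(-N^{1/3}/2)$.

At $s_2$, the difference $K_0-K_1$ is a sum of $N$ bounded i.i.d. variables, with mean $\frac12\sqrt{(\log N)/N}$ and variance tending to $4/5$. By the Berry–Esseen theorem [14], the normal approximation to its distribution function has error $O(N^{-1/2})$. Thus $\mathbb P(K_1>K_0)=N^{-5/32+o(1)}$, and $q_1\ge\mathbb P(K_1>K_0)-q_2\ge N^{-1/4}$ for large $N$.

It follows that $D(s_1)$ exceeds both $D(0)=0$ and $D(s_2)$. The continuous function $D$ therefore takes some value twice on $[0,s_2]$. On this interval $A$ is constant and the margin is at least $\frac12\sqrt{(\log N)/N}$. Choosing $c_1\le1/|\mathcal H|$ also ensures the condition on the prior in (1), which completes the proof. □
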